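# Gaussian Mixture Signal Estimation with $\ell_\infty$-Norm Error in an Arbitrary Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a signal $\mathbf w=\mathbf U\mathbf x\in\mathbb R^N$ observed in additive white Gaussian noise, where $\mathbf U$ is an orthogonal matrix and the coefficients $\mathbf x$ are independent draws from a Gaussian mixture. For $\mathbf U=\mathbf I$, Tan, Baron, and Dai showed that the Wiener filter of the widest mixture component asymptotically minimizes the mean $\ell_\infty$-norm error. Unlike the squared error, this error depends on the basis. We determine its minimum for every $\mathbf U$, up to an additive term $O(\ln\ln N/\sqrt{\ln N})$ that is uniform in $\mathbf U$. The minimum is attained to this accuracy by averaging the conditional mean of each sample while the noisy value of that sample is swept over a window. The Wiener filter remains asymptotically optimal in localized bases such as the Haar basis, and the conditional mean is asymptotically optimal in spread bases such as the Fourier basis. The transition occurs when each sample involves about $\ln N$ coefficients, and there both estimators can be suboptimal by a constant factor. We also find the asymptotic error in the worst basis.

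## I. Introduction

### A. Motivation

Tan, Baron, and Dai [1] found that a linear filter is asymptotically optimal for the $\ell_\infty$-norm error when an independent and identically distributed (i.i.d.) Gaussian mixture signal is observed in Gaussian noise. In their setting, the error is measured in the same coordinates in which the signal is i.i.d.

The two coordinate systems often differ. For an image, a Gaussian mixture is a model for the wavelet or cosine coefficients [3], [4], whereas the worst case error of interest is that of the pixels. The distinction does not matter for the squared error, which is invariant under orthogonal transforms. It does matter for the $\ell_\infty$-norm error. We therefore ask: *in which bases is the Wiener filter still optimal, and what replaces it in the others?*

### B. Problem setting

The coefficients $x_1,\dots,x_N$ are i.i.d. with law
$$x_j\sim\sum_{k=1}^K s_k\,\mathcal N(\mu_k,\sigma_k^2),\qquad s_k>0,\quad\sum_k s_k=1,\quad \sigma_m=\max_k\sigma_k>0. \tag{1}$$
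We allow $\sigma_k=0$, so Bernoulli-Gaussian sources are included. The component that generates $x_j$ is its *label* $k_j$.

Let $\mathbf U=(u_{ij})$ be a known $N\times N$ orthogonal matrix with rows $\mathbf u_i$. The entries of $\mathbf w=\mathbf U\mathbf x$ are called *samples*. We observe $\mathbf y$, the sum of $\mathbf w$ and independent white Gaussian noise, scaled so that the noise has unit variance. Equivalently, we observe
$$\mathbf r=\mathbf U^T\mathbf y=\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I).$$
Our goal is to find the minimum mean $\ell_\infty$-norm error
$$R(\mathbf U)=\inf_{\widehat{\mathbf w}}E\big[\|\widehat{\mathbf w}(\mathbf r)-\mathbf w\|_\infty\big],$$
where the infimum is over all estimators. As in [1], an estimator is *asymptotically optimal* if the ratio of its mean error to $R(\mathbf U)$ tends to 1.

We write $L=\ln N$. The letters $c,C$ denote positive constants that depend only on the source and may change from line to line.

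### C. Related work

For a Gaussian source, the Wiener filter is optimal in every basis by Sherman's theorem [5]. For mixtures, the closest work is [1], which proves asymptotic optimality of the Wiener filter when $\mathbf U=\mathbf I$; see also [2]. Its converse reveals the labels to the estimator. This is too generous in a spread basis, where uncertainty about the labels contributes to the leading term of the error. Gaussian approximations for maxima of sums [6] can evaluate a given coefficientwise estimator in a sufficiently spread basis, but they give no converse over all estimators. Sharp constants for the sup-norm error are also known in minimax problems over smoothness classes [7].

Several of our ingredients have precedents. Juditsky and Nemirovski [8] estimate a linear functional by balancing two exponential moments. Their bound involves the Hellinger affinity and is minimax up to a constant factor. Likelihood ratios between two shifts of a density appear in Huber's confidence limits [9], and a log-ratio of posterior exponential moments is the Bayes rule for the loss of Higgins and Tsokos [10]. We also use Tweedie's formula [11] and the standard truncated second moment method.

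### D. Contributions

We give a formula for $R(\mathbf U)$ with an additive error that vanishes uniformly over all orthogonal matrices, together with an estimator that attains it. From this formula we obtain the error in localized and spread bases, the exact transition between them for block Hadamard transforms, and the error in the worst basis. To our knowledge, no such formula was available even to first order.

Section II states the results, Section III proves them, and Section IV concludes.

## II. Main Results

Let $(x,r)$ have the law of $(x_j,r_j)$, and let $p$ be the density of $r$. By Tweedie's formula, the conditional mean is
$$\eta(r)=E[x|r]=r+p'(r)/p(r).$$
Put $\mathrm{mmse}=E[(x-\eta(r))^2]$, $\kappa_k=\sigma_k^2/(1+\sigma_k^2)$, and $\kappa=\kappa_m$. The Wiener filter of [1] is $r\mapsto\kappa r+(1-\kappa)\mu_m$. A scalar denoiser $\nu$, such as these two, is applied entrywise and gives the estimate $\mathbf U\nu(\mathbf r)$. For a Gaussian source the two denoisers coincide, and $R(\mathbf U)\sim\sqrt{2\kappa L}$ in every basis.

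For a mixture, each row of $\mathbf U$ has its own error exponent. Given $\alpha,\beta>0$, write
$$\lambda=\frac{\beta}{\alpha+\beta},\qquad\gamma=\frac{\alpha\beta}{\alpha+\beta}.$$
For a unit vector $\mathbf u$ and $t>0$, define
$$g_{\mathbf u}(\alpha,\beta)=\frac{\alpha\beta}{2}+\sum_{j}\ln\int p(r+\alpha u_j)^{\lambda}\,p(r-\beta u_j)^{1-\lambda}\,dr, \tag{2}$$
$$I_{\mathbf u}(t)=\max_{\alpha,\beta>0}\big\{2\gamma t-g_{\mathbf u}(\alpha,\beta)\big\}. \tag{3}$$
Let $T=T(\mathbf U)$ be the unique solution of
$$\sum_{i=1}^N e^{-I_{\mathbf u_i}(T)}=1. \tag{4}$$
We show below that these quantities are well defined. If $(\alpha_i,\beta_i)$ attains $I_{\mathbf u_i}(t)$, the *window estimator at level $t$* is
$$\widehat w_i^{\,*}=\frac1{\alpha_i+\beta_i}\int_{-\beta_i}^{\alpha_i}\sum_j u_{ij}\,\eta(r_j+\xi u_{ij})\,d\xi-\frac{\alpha_i-\beta_i}{\alpha_i+\beta_i}\,t. \tag{5}$$
The integrand is the conditional mean of $w_i$, evaluated after the noisy sample $y_i$ has been replaced by $y_i+\xi$.

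**Theorem 1.** *For the source (1), every $N\ge3$, and every orthogonal matrix $\mathbf U$, the window estimator at level $T$ satisfies*
$$T-C\,\frac{\ln L}{\sqrt L}\;\le\;R(\mathbf U)\;\le\;E\big[\|\widehat{\mathbf w}^*-\mathbf w\|_\infty\big]\;\le\;T+\frac{C}{\sqrt L}.$$

Theorem 1 is proved in Section III-A. The idea is to tilt the joint law of $(\mathbf x,\mathbf r)$ in two ways, so that the error of $\widehat w_i^{\,*}$ is close to $+t$ or close to $-t$. The window in (5) makes the observations have *the same law* under both tilts. No estimator can tell them apart, and moving away from $\widehat w_i^{\,*}$ increases the error under one of them. A second moment argument shows that such an error occurs in some row with high probability.

The order $\ln L/\sqrt L$ cannot be reduced. For a Gaussian source, $T=\sqrt{2\kappa L}$, and the classical expansion of the Gaussian maximum shows that $T-R(\mathbf U)$ has exactly this order.

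The formula simplifies at two extremes.

**Theorem 2.** *For the source (1), let $N\to\infty$.*

*(i) If $\max_i\|\mathbf u_i\|_1=o(\sqrt L)$, then $R(\mathbf U)\sim\sqrt{2\kappa L}$. The Wiener filter and the conditional mean are both asymptotically optimal.*

*(ii) If $\max_{i,j}|u_{ij}|=o(1/\sqrt L)$, then $R(\mathbf U)\sim\sqrt{2\,\mathrm{mmse}\cdot L}$, and the conditional mean is asymptotically optimal. A fixed affine denoiser $a_1r+a_0$ has mean error at least $(1-o(1))\sqrt{2\operatorname{Var}(x-a_1r)L}$. It is therefore suboptimal by a constant factor unless the source is Gaussian.*

Part (i) contains the case $\mathbf U=\mathbf I$ of [1]. It also covers transforms with a fixed block length and the Haar basis, for which $\|\mathbf u_i\|_1\le1+\sqrt2$. Part (ii) covers the real Fourier, cosine, and Hadamard bases of length $N$.

To describe the transition, define
$$\psi(a)=\frac{a^2}{2}+\ln\int\sqrt{p(r+a)\,p(r-a)}\,dr,\qquad \eta_a(r)=r+\frac1{2a}\ln\frac{p(r+a)}{p(r-a)}.$$
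Thus $\eta_a$ is Tweedie's formula with the derivative replaced by a difference quotient. It tends to $\eta$ as $a\to0$. For a source symmetric about zero, it tends to $\kappa r$ as $a\to\infty$.

**Theorem 3.** *Let the source (1) be symmetric about zero. Let $\mathbf U$ be block diagonal, with $b\times b$ orthogonal blocks whose entries are $\pm1/\sqrt b$. Then*
$$T=\min_{a>0}\frac{L+b\,\psi(a)}{a\sqrt b}, \tag{6}$$
*and the window estimator can be taken to be $\mathbf U\eta_a(\mathbf r)$, where $a$ attains the minimum. If the source is not Gaussian, then as $N\to\infty$:*

*(i) the Wiener filter is asymptotically optimal if and only if $b/L\to0$;*

*(ii) the conditional mean is asymptotically optimal if and only if $b/L$ has no limit point in $(0,\infty)$.*

The same function $\psi$ gives the error in the worst basis, with no symmetry assumption.

**Theorem 4.** *For the source (1),*
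$$\lim_{N\to\infty}\ \sup_{\mathbf U}\frac{R(\mathbf U)}{\sqrt{2L}}=\sigma_*,\qquad\text{where}\quad\sigma_*^2=\sup_{a>0}\frac{2\psi(a)}{a^2}.$$

This parallels Brown's identity [12], $\mathrm{mmse}=1-\int(p')^2/p$. The Fisher information is replaced by the infimum over $a$ of $2/a^2$ times the Bhattacharyya distance between $p(\cdot+a)$ and $p(\cdot-a)$.

When all $\mu_k=0$, we have $\sigma_*^2=\kappa$, so the basis studied in [1] is asymptotically a worst one. Otherwise an intermediate basis can be far worse than both extremes. For the source $\frac12\mathcal N(\mu,\sigma^2)+\frac12\mathcal N(-\mu,\sigma^2)$ with small $\sigma$ and large $\mu$, both $\kappa$ and mmse are close to 0, yet $\sigma_*^2\ge1-(2\ln2)/\mu^2$. The best estimator in the worst basis is then barely better than $\mathbf y$ itself. Both examples are verified in Section III-D.

**Remark.** Theorem 1 extends beyond finite mixtures, with the lower bound $T-C$ in place of $T-C\ln L/\sqrt L$. It suffices that the coefficients be i.i.d. and that, for some $\kappa>0$ and $B<\infty$,
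$$|\eta(r)-\kappa r|\le B\qquad\text{for all }r. \tag{7}$$
For example, (7) holds with $\kappa=1$ for Laplace and Student sources, because a Lipschitz log-density stays Lipschitz after convolution. The extension is proved in Section III-E.

## III. Proofs

### A. Proof of Theorem 1

Let $\Psi(r)=r^2/2+\ln p(r)$. Then $\Psi'=\eta$, and $V=\Psi''$ is the conditional variance of $x$ given $r$. The two lemmas in this subsection are proved in Section III-F.

**Lemma 1.**

*(a) $E[e^{\theta x}|r]=e^{\Psi(r+\theta)-\Psi(r)}$. Reweighting the posterior law of $x$ and its label at $r$ by $e^{\theta x}$ gives the posterior law at $r+\theta$.*

*(b) The source (1) satisfies (7). The posterior probability $\pi(r)$ of a label with $\sigma_k=\sigma_m$ satisfies $\pi(r)\ge\pi_0>0$ and $r^2(1-\pi(r))\le C$.*

*(c) Under (7),*
$$E\big[e^{\theta(x-\kappa r)}\,\big|\,r\big]\le e^{\kappa\theta^2/2+B|\theta|}. \tag{8}$$
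*Moreover, $|V'|\le C$, and there are constants $0<V_0\le V_1$ with $V\le V_1$ and $E[V(r+y)]\ge V_0$ for all $y\in\mathbb R$.*

**One row:** Fix a unit vector $\mathbf u$. For $\alpha,\beta>0$, put
$$f_j(r)=\lambda\Psi(r+\alpha u_j)+(1-\lambda)\Psi(r-\beta u_j)-\Psi(r)=\frac{\alpha\beta u_j^2}{2}\,E_\xi\big[V(r+\xi u_j)\big], \tag{9}$$
where $\xi$ has the triangular density on $[-\beta,\alpha]$ with peak at 0. The second form is Taylor's formula; the linear terms cancel because $\lambda\alpha=(1-\lambda)\beta=\gamma$. Substituting the definition of $\Psi$ shows that
$$g_{\mathbf u}=\sum_j\ln E\big[e^{f_j(r_j)}\big].$$
Lemma 1(c) and Jensen's inequality now give
$$0\le f_j\le V_1\alpha\beta u_j^2/2,\qquad V_0\alpha\beta/2\le g_{\mathbf u}\le V_1\alpha\beta/2. \tag{10}$$
Since $\alpha\beta\ge4\gamma^2$, with equality when $\alpha=\beta$, we also have
$$\sup_{\alpha,\beta>0}\{2\gamma t-v\alpha\beta/2\}=t_+^2/(2v)\qquad(v>0,\ t\in\mathbb R). \tag{11}$$

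**Lemma 2.** *Assume (7), and let $t>0$.*

*(a) The maximum in (3) is attained, and $t^2/(2V_1)\le I_{\mathbf u}(t)\le t^2/(2V_0)$. At every maximizer, $\alpha,\beta,\gamma\in[t/(4V_1),\,4t/V_0]$.*

*(b) Fix a maximizer. Let $\widehat w^*$ be given by (5), let $\Delta=\sum_ju_jx_j-\widehat w^*$, and set*
$$Z^+=e^{I_{\mathbf u}(t)+\alpha(\Delta-t)},\qquad Z^-=e^{I_{\mathbf u}(t)+\beta(-\Delta-t)}.$$
*Then*
$$E[Z^+|\mathbf r]=E[Z^-|\mathbf r]=M,\qquad\text{where}\quad M=\prod_j\frac{e^{f_j(r_j)}}{E[e^{f_j(r_j)}]}.$$
*In particular, $Z^\pm$ are the densities of probability measures $Q^\pm$.*

*(c) $E_{Q^\pm}[e^{s(\pm\Delta-t)}]\le e^{Cs^2}$ for all real $s$.*

*(d) For the source (1), $Q^\pm\big(\sum_ju_j^2\kappa_{k_j}<c_0\big)\le C/t^2$, where $c_0=\kappa\pi_0/2$.*

The function $I_{\mathbf u}$ is finite and convex. Using a maximizer at $t$ as a trial point at $t'\ge t$ gives
$$I_{\mathbf u}(t')\ge I_{\mathbf u}(t)+t(t'-t)/(2V_1). \tag{12}$$
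Hence $I_{\mathbf u}$ increases continuously and strictly from 0 to $\infty$. So (4) has a unique solution, and $2V_0L\le T^2\le2V_1L$. Below, a subscript $i$ refers to the row $\mathbf u_i$.

**Upper bound:** Take $t=T$ and $s\ge0$. Markov's inequality for $Z_i^\pm$ gives
$$\Pr(|\Delta_i|>T+s)\le2e^{-I_{\mathbf u_i}(T)}e^{-sT/(4V_1)}.$$
Summing over $i$ with (4) and integrating over $s$, we obtain $E[\max_i|\Delta_i|]\le T+8V_1/T$. This is the upper bound.

**Choosing a side:** For the lower bound, we may assume that $N$ is large, since bounded $N$ is covered by enlarging $C$. Fix any estimator $\widehat{\mathbf w}$ and a level $t\in[T/2,T]$. All constants below are uniform in these choices. Use the window estimator at level $t$, and put $q_i=e^{-I_{\mathbf u_i}(t)}$. By (4) and (12),
$$W=\sum_iq_i\ge e^{c\sqrt L\,(T-t)}. \tag{13}$$
Define
$$(X_i,Z_i,\theta_i)=\begin{cases}(\Delta_i,\,Z_i^+,\,\alpha_i)&\text{if }\widehat w_i\le\widehat w_i^{\,*},\\ (-\Delta_i,\,Z_i^-,\,-\beta_i)&\text{otherwise.}\end{cases}$$
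The choice depends only on $\mathbf r$. Therefore
$$|w_i-\widehat w_i|\ge X_i,\qquad q_iZ_i=e^{|\theta_i|(X_i-t)},\qquad E[Z_i|\mathbf r]=M_i,\qquad E[Z_i]=1. \tag{14}$$
Also, $|\theta_i|\le C\sqrt L$. It remains to show that some $X_i$ reaches $t$ with high probability.

**Pairs of rows:** Let $\omega_{il}=(\sum_ju_{ij}^2u_{lj}^2)^{1/2}$. Call $l$ a *neighbor* of $i$ if $l=i$ or $\omega_{il}>L^{-3}$. Since $\sum_l\omega_{il}^2=1$, each row has at most $2L^6$ neighbors.

Let $G$ be the event that
$$\Big|\sum_ju_{ij}u_{lj}V(r_j)\Big|\le L\,\omega_{il}\qquad\text{for all }i\ne l.$$
These sums have mean zero because the rows are orthogonal. Hoeffding's inequality gives $\Pr(G^c)\le2N^2e^{-cL^2}$.

Each $Z_i$ is $e^{\theta_iw_i}$ times a function of $\mathbf r$. Lemma 1(a) thus gives, for all $i,l$,
$$\ln\frac{E[Z_iZ_l|\mathbf r]}{M_iM_l}=\int_0^{\theta_i}\!\!\int_0^{\theta_l}\sum_ju_{ij}u_{lj}\,V(r_j+\xi u_{ij}+\xi'u_{lj})\,d\xi'\,d\xi. \tag{15}$$
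Replacing each argument of $V$ by $r_j$ changes the integrand by at most
$$C\sqrt L\sum_j|u_{ij}u_{lj}|\,(|u_{ij}|+|u_{lj}|)\le C\sqrt L\,\omega_{il},$$
by the Cauchy–Schwarz inequality. On $G$, the right side of (15) is therefore at most $CL^2\omega_{il}$ for $i\ne l$.

To bound $E[M_iM_l]$, consider the function $(s,s')\mapsto\ln E[e^{sf_{ij}+s'f_{lj}}]$. Its mixed derivative is a covariance of $f_{ij}$ and $f_{lj}$ under a reweighted law. By (10), it is at most $CL^2u_{ij}^2u_{lj}^2$. Integrating over $[0,1]^2$ and summing over $j$ gives $\ln E[M_iM_l]\le CL^2\omega_{il}^2$. We conclude that
$$E[Z_iZ_l\mathbf 1_G]\le1+C/L\qquad\text{if }l\text{ is not a neighbor of }i. \tag{16}$$

Taking $l=i$ in (15), and using $M_i\le e^{CL}$ from (10), gives $E[Z_i^2]\le e^{CL}$. By Cauchy–Schwarz,
$$E[Z_i\mathbf 1_{G^c}]\le C/L. \tag{17}$$

**The second moment bound:** Suppose that random variables $Y_i\ge0$ satisfy
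$$1-\epsilon\le E[Y_i]\le1,\qquad q_iY_i\le D,\qquad E[Y_iY_l]\le1+C/L\ \text{ for non-neighbors}. \tag{18}$$
For $S=\sum_iq_iY_i$, we then have
$$E[S]\ge(1-\epsilon)W,\qquad E[S^2]\le(1+C/L)W^2+2L^6DW.$$
The inequality $\Pr(S>0)\ge E[S]^2/E[S^2]$ yields
$$\Pr(Y_i=0\text{ for all }i)\le2\epsilon+C/L+2L^6D/W. \tag{19}$$
We now construct such variables, with $Y_i>0$ only if $X_i\ge t$.

**Conditioning on the labels:** Let $\mathcal F$ be generated by $\mathbf r$ and all the labels. Given $\mathcal F$, the $x_j$ are independent Gaussians with variances $\kappa_{k_j}$. The $X_i$ are therefore conditionally jointly Gaussian. Denote their conditional means by $m_i$. Their conditional variances and covariances are
$$v_i=\sum_ju_{ij}^2\kappa_{k_j}\le1,\qquad v_{il}=\pm\sum_ju_{ij}u_{lj}\kappa_{k_j}.$$
Let $G'$ be the event that $|v_{il}|\le L\omega_{il}$ for all $i\ne l$. Hoeffding's inequality applies as before, so (17) also holds for $G'$.

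For a constant $C_0$ chosen below, define
$$H_i=\Big\{v_i\ge c_0,\ \ \big|m_i+|\theta_i|v_i-t\big|\le C_0\sqrt{\ln L}\Big\},\qquad A_i=\{t\le X_i\le t+1\}.$$
The events $G,G',H_i$ belong to $\mathcal F$. Put $\overline Z_i=E[Z_i|\mathcal F]$ and
$$Y_i=\overline Z_i\,\frac{\mathbf 1_{A_i}}{\Pr(A_i|\mathcal F)}\quad\text{on }G\cap G'\cap H_i,\qquad Y_i=0\quad\text{elsewhere}.$$
We check the three conditions in (18).

*Mean.* We have $E[Y_i]=E[Z_i\mathbf 1_{G\cap G'\cap H_i}]\le1$. Tilting a Gaussian shifts its mean by the tilt times its variance. Hence $m_i+|\theta_i|v_i$ equals $E_{Q_i^\pm}[\pm\Delta_i|\mathcal F]$, with the sign of the chosen side. By Jensen's inequality, this conditional expectation obeys the bound of Lemma 2(c). For large $C_0$, it differs from $t$ by more than $C_0\sqrt{\ln L}$ with $Q_i^\pm$-probability at most $2/L$.

Adding the bounds for the two signs and using Lemma 2(d), we get $E[Z_i\mathbf 1_{H_i^c}]\le C/L$. With (17), this gives $E[Y_i]\ge1-C/L$.

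*Size.* On $H_i$ we have $|t-m_i|\le C\sqrt L$. Integrating the Gaussian density over $[t,t+L^{-1/2}]$ gives
$$\Pr(A_i|\mathcal F)\ge cL^{-1/2}e^{-(t-m_i)^2/(2v_i)}.$$
By (14), $q_i\overline Z_i=e^{|\theta_i|(m_i-t)+\theta_i^2v_i/2}$. Therefore
$$q_iY_i\le C\sqrt L\,\exp\left(\frac{(m_i+|\theta_i|v_i-t)^2}{2v_i}\right)\le L^{C_1}$$
on $H_i$, for a constant $C_1$.

*Products.* Let $i,l$ be non-neighbors, and work on $G\cap G'\cap H_i\cap H_l$. The conditional correlation $\varrho$ of $X_i$ and $X_l$ is $O(L^{-2})$. At a standardized point $(a,a')$, the ratio of their joint density to the product of the marginals is
$$\frac1{\sqrt{1-\varrho^2}}\exp\left(\frac{2\varrho aa'-\varrho^2(a^2+a'^2)}{2(1-\varrho^2)}\right).$$
On $A_i\cap A_l$ we have $|a|,|a'|\le C\sqrt L$, so this ratio is at most $e^{C/L}$. Also,
$$\overline Z_i\overline Z_l=e^{-|\theta_i\theta_l|v_{il}}E[Z_iZ_l|\mathcal F]\le e^{C/L}E[Z_iZ_l|\mathcal F].$$
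Thus $E[Y_iY_l]\le e^{C/L}E[Z_iZ_l\mathbf 1_G]\le1+C/L$, by (16).

**Lower bound:** Take $t=T-C_2\ln L/\sqrt L$, with $C_2$ large enough that (13) gives $W\ge L^{C_1+7}$. For large $N$, this level lies in $[T/2,T]$. By (19), some $Y_i$ is positive with probability at least $1-C/L$. In that case $\|\widehat{\mathbf w}-\mathbf w\|_\infty\ge t$, by (14). Hence
$$E\big[\|\widehat{\mathbf w}-\mathbf w\|_\infty\big]\ge t(1-C/L)\ge T-C\ln L/\sqrt L,$$
which proves the theorem. ∎

### B. Proof of Theorem 2

Theorem 1 gives $R(\mathbf U)\sim T$. We also use the following consequence of Jensen's inequality: if $\theta>0$ and $\ln E[e^{\pm\theta\zeta_i}]\le J$ for $i=1,\dots,N$, then
$$E\big[\max_i|\zeta_i|\big]\le(\ln(2N)+J)/\theta. \tag{20}$$

**Localized bases:** Let $n_1=\max_i\|\mathbf u_i\|_1$. By (7), the function $\Psi(r)-\kappa r^2/2$ is $B$-Lipschitz. The first form of (9) gives
$$|f_j-\kappa\alpha\beta u_j^2/2|\le2B\gamma|u_j|,$$
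so $|g_{\mathbf u_i}-\kappa\alpha\beta/2|\le2\gamma Bn_1$. By (11),
$$\frac{(t-Bn_1)_+^2}{2\kappa}\le I_{\mathbf u_i}(t)\le\frac{(t+Bn_1)^2}{2\kappa}.$$
Hence $|T-\sqrt{2\kappa L}|\le Bn_1$.

By (8) and (20), the denoiser $\kappa r$ has mean error at most $\sqrt{2\kappa\ln(2N)}+Bn_1$. The Wiener filter and $\eta$ differ from $\kappa r$ by bounded functions, which changes each estimated sample by at most $Cn_1$. This proves (i).

**Spread bases:** For $\alpha,\beta\le C\sqrt L$, (9) gives
$$f_j(r)=\tfrac12\alpha\beta u_j^2\,(V(r)+o(1)),\qquad \sup_r f_j(r)=o(1),$$
uniformly over the entries of $\mathbf U$. Thus $g_{\mathbf u_i}=(\mathrm{mmse}+o(1))\alpha\beta/2$. Lemma 2(a) and (11) give $I_{\mathbf u_i}(T)\sim T^2/(2\,\mathrm{mmse})$ uniformly in $i$. Hence $T\sim\sqrt{2\,\mathrm{mmse}\cdot L}$.

The variables $x_j-\eta(r_j)$ are i.i.d. and centered. Their log-moment generating function is $(\mathrm{mmse}+o(1))s^2/2$ as $s\to0$. Applying (20) with $\theta=\sqrt{2L/\mathrm{mmse}}$ shows that $\eta$ is asymptotically optimal.

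For an affine denoiser, the coefficient errors $x_j'=x_j-a_1r_j-a_0$ again form a source of type (1). Apply the formula just proved to the source $\epsilon x'$, and compare with the zero estimator. This gives
$$\liminf_{N\to\infty}\frac{E[\|\mathbf U\mathbf x'\|_\infty]}{\sqrt{2L}}\ge\sqrt{E[\operatorname{Var}(x'\,|\,\epsilon x'+z')]},$$
where $z'$ is an independent standard Gaussian. As $\epsilon\to0$, the right side tends to $\sqrt{\operatorname{Var}(x')}$. Finally, $\operatorname{Var}(x')>\mathrm{mmse}$ unless $\eta$ is affine. In that case $p$, and hence the source, is Gaussian. ∎

### C. Proof of Theorem 3

**Symmetric windows:** Let $\Lambda(\theta)=\sum_j[\Psi(r_j+\theta u_j)-\Psi(r_j)]$, which is convex in $\theta$. Then
$$g_{\mathbf u}=\ln E\Big[\exp\Big(\gamma\Big(\frac{\Lambda(\alpha)}{\alpha}+\frac{\Lambda(-\beta)}{\beta}\Big)\Big)\Big].$$
The functions $s\mapsto s\Lambda(\pm1/s)$ are convex for $s>0$. On the segment $1/\alpha+1/\beta=1/\gamma$, with $\gamma$ fixed, $g_{\mathbf u}$ is therefore convex in $(1/\alpha,1/\beta)$. Consequently, whenever $g_{\mathbf u}(\alpha,\beta)=g_{\mathbf u}(\beta,\alpha)$ identically, the maximum in (3) is attained with $\alpha=\beta$.

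For a symmetric source, this identity follows by substituting $-r$ for $r$ in (2). Since $g_{\mathbf u}(\alpha,\alpha)=\sum_j\psi(\alpha u_j)$ and $\psi$ is even, every row has
$$I_{\mathbf u_i}(t)=\max_{a>0}\{a\sqrt b\,t-b\,\psi(a)\},\qquad \alpha=\beta=a\sqrt b. \tag{21}$$
Solving $I_{\mathbf u_i}(T)=L$ gives (6). The average of $\eta$ over $[r-a,r+a]$ is $\eta_a(r)$, so (5) becomes $\mathbf U\eta_a(\mathbf r)$.

Theorem 2 covers $b/L\to0$ and $b/L\to\infty$. By passing to subsequences, it remains to prove that both denoisers are suboptimal when $b/L\to\rho\in(0,\infty)$. Adding a constant vector to a symmetric random vector cannot decrease its mean norm. It thus suffices to treat $\nu(r)=\kappa r$ and $\nu=\eta$.

**Neither denoiser equals $\eta_a$:** Let $h(r)=\eta(r)-\kappa r$. This function is bounded, continuous, and odd. It is nonzero because the source is not Gaussian. It has a limit as $r\to\infty$, because the posterior then concentrates on the widest components with the largest mean; see (23) below.

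If $\eta_a(r)=\kappa r$ identically, differentiation shows that $h$ has period $2a$. Having a limit, $h$ is then constant, and hence zero.

If $\eta_a=\eta$, then $h$ equals its own moving average. Its distributional Fourier transform is then supported where $\sin(a\xi)/(a\xi)=1$, which is only at $\xi=0$. So $h$ is a bounded polynomial, and again zero. Both cases are impossible for every $a>0$.

**A strict gap:** The error $x-\nu(r)$ is symmetric, and its log-moment generating function $\phi$ is finite by (8). Put $f(r)=\frac12[\Psi(r+a)+\Psi(r-a)]-\Psi(r)$. Averaging the exponential moments at $a$ and $-a$, and using Lemma 1(a), gives
$$e^{\phi(a)}=E\Big[e^{f(r)}\cosh\big(a(\eta_a(r)-\nu(r))\big)\Big],\qquad e^{\psi(a)}=E\big[e^{f(r)}\big]. \tag{22}$$
Thus $\phi(a)>\psi(a)\ge V_0a^2/2$ for all $a>0$. Define
$$\tau_\phi=\min_{a>0}\frac{1/\rho+\phi(a)}{a},$$
and define $\tau_\psi$ in the same way. The minima are attained, so $\tau_\phi>\tau_\psi$. By (6), $T\sim\tau_\psi\sqrt b$.

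Fix $\tau\in(\tau_\psi,\tau_\phi)$. The error of one sample has the law of $S_b/\sqrt b$, where $S_b$ is a sum of $b$ independent copies of $x-\nu(r)$. Cramér's theorem [13, Sec. 2.2] states that
$$b^{-1}\ln\Pr(S_b\ge b\tau)\to-\sup_{a\ge0}\{a\tau-\phi(a)\}.$$
Since $\phi\ge0$,
$$a\tau-\phi(a)\le\frac{\tau}{\tau_\phi}\big(a\tau_\phi-\phi(a)\big)\le\frac{\tau}{\rho\,\tau_\phi}.$$
A given sample therefore has error at least $\tau\sqrt b$ with probability at least $N^{-\tau/\tau_\phi-o(1)}$. There are $N/b=N^{1-o(1)}$ independent blocks, so some sample has such an error with probability tending to 1. The ratio of the mean error to $R(\mathbf U)$ has limit inferior at least $\tau/\tau_\psi>1$. ∎

### D. Proof of Theorem 4

**Upper bound:** For every unit vector, $g_{\mathbf u}(\alpha,\alpha)=\sum_j\psi(\alpha u_j)\le\sigma_*^2\alpha^2/2$. Hence $I_{\mathbf u}(t)\ge t^2/(2\sigma_*^2)$, and $T\le\sigma_*\sqrt{2L}$ for every $\mathbf U$.

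**A matching basis:** The function $\psi$ is convex, because $f$ in (22) is convex in $a$. By (10), it lies between $V_0a^2/2$ and $V_1a^2/2$, so it is not linear on any interval $[0,a]$. Fix $a>0$ and define $\rho$ by
$$1/\rho=a\psi'(a)-\psi(a)>0.$$

A Hadamard matrix of order $b$ exists whenever $b-1$ is a prime congruent to 3 modulo 4 [14]. By the prime number theorem for arithmetic progressions, we can choose such orders with $b/L\to\rho$. Change the column signs so that the first row is constant. Every other row is then *balanced*: it has equally many positive and negative entries. Form $\mathbf U$ from $\lfloor N/b\rfloor$ normalized blocks and an identity block for the remainder. It has $N'\sim N$ balanced rows.

In (2), changing the sign of $u_j$ has the same effect on its term as exchanging $\alpha$ and $\beta$. A balanced row therefore has a symmetric $g_{\mathbf u}$, and (21) holds for it with any source. By (4), its exponent at $T$ is at least $\ln N'$. Hence
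$$\liminf_{N\to\infty}\frac{T}{\sqrt L}\ge\min_{a'>0}\frac{1+\rho\psi(a')}{a'\sqrt\rho}=\frac{1+\rho\psi(a)}{a\sqrt\rho}\ge\frac{2\sqrt{\psi(a)}}{a}.$$
The equality holds because $1/\rho+\psi(a')\ge a'\psi'(a)$ by convexity, with equality at $a'=a$. Taking the supremum over $a$ and applying Theorem 1 completes the proof. ∎

**The two examples:** If all $\mu_k=0$, then $x-\kappa r$ is a mixture of centered Gaussians with variances $(1-\kappa)^2\sigma_k^2+\kappa^2\le\kappa$. Thus (22) gives $\sigma_*^2\le\kappa$, and $\mathbf U=\mathbf I$ gives the reverse inequality.

For the source with means $\pm\mu$, both $p(r+\mu)$ and $p(r-\mu)$ are at least half the $\mathcal N(0,1+\sigma^2)$ density. Hence $\psi(\mu)\ge\mu^2/2-\ln2$. On the other hand, $\kappa\le\sigma^2$, and estimating the label by the sign of $r$ shows that $\mathrm{mmse}\to\kappa$ as $\mu\to\infty$.

### E. Proof of the Remark

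Section III-A up to (19) uses only (7) and the i.i.d. assumption. For a constant $C_3$ and $1\le s\le T/(2C_3)$, take
$$t=T-C_3s,\qquad Y_i=Z_i\mathbf 1_G\mathbf 1_{\{|X_i-t|\le s\}}.$$
By Lemma 2(c), (14), (16), and (17), the conditions (18) hold with $\epsilon=4e^{-cs^2}+C/L$ and $D=e^{Cs\sqrt L}$. Choose $C_3$ so that (13) gives $D/W\le e^{-\sqrt L}$. Then (19) yields
$$\Pr\big(\|\widehat{\mathbf w}-\mathbf w\|_\infty<T-(C_3+1)s\big)\le8e^{-cs^2}+C/L.$$
At $s=T/(2C_3)$ the right side is $O(1/L)$. By monotonicity, the bound extends to larger $s$ after enlarging $C$. Integrating over $s\le T/(C_3+1)$ gives $E[(T-\|\widehat{\mathbf w}-\mathbf w\|_\infty)_+]\le C$. ∎

### F. Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** (a) The posterior at $r$ is the prior reweighted by $e^{rx-x^2/2}$, with normalizing constant $\sqrt{2\pi}\,e^{\Psi(r)}$. Both statements follow.

(b) Let $\pi_k(r)$ be the posterior probability of label $k$. Then
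$$\eta(r)=\sum_k\pi_k(r)\big(\kappa_kr+(1-\kappa_k)\mu_k\big). \tag{23}$$
If $\sigma_k<\sigma_m$, comparing the $k$-th and $m$-th Gaussian terms of $p$ gives $\pi_k(r)\le Ce^{-cr^2}$. This proves (7) and the bound on $1-\pi$. The function $\pi$ is continuous and positive and tends to 1 at $\pm\infty$, so it has a positive lower bound.

(c) By (a), the logarithm of the left side of (8) is $\int_0^\theta(\eta(r+\xi)-\kappa r)\,d\xi$. So (7) implies (8). By (8), the second and third absolute conditional moments of $x-\kappa r$ are bounded uniformly in $r$. The same is then true of the second and third conditional cumulants of $x$, which are $V$ and $V'$.

Put $\ell=(2B+1)/\kappa$. For every $y$, (7) gives $\int_y^{y+\ell}V=\eta(y+\ell)-\eta(y)\ge1$. Therefore $E[V(r+y)]\ge\min_{[0,\ell]}p>0$. ∎

**Proof of Lemma 2:** (a) The bounds on the supremum follow from (10) and (11). The point $\alpha=\beta=t/V_1$ satisfies $2\gamma t-g_{\mathbf u}\ge t^2/(2V_1)$. At any point satisfying this inequality, $g_{\mathbf u}\ge0$ gives $\gamma\ge t/(4V_1)$, and $g_{\mathbf u}\ge V_0\gamma(\alpha+\beta)/2$ gives $\alpha+\beta\le4t/V_0$. Since $\gamma\le\min(\alpha,\beta)$, these points form a compact set in the stated range. The maximum is attained there.

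(b) Let $w=\sum_ju_jx_j$, and let $\Lambda(\theta)=\ln E[e^{\theta w}|\mathbf r]$ as in Section III-C. Put
$$\overline w=\frac{\Lambda(\alpha)-\Lambda(-\beta)}{\alpha+\beta},\qquad F=\sum_jf_j(r_j)=\lambda\Lambda(\alpha)+(1-\lambda)\Lambda(-\beta).$$
The first term of (5) is $\overline w$, so
$$\Delta-t=w-\overline w-2\lambda t,\qquad-\Delta-t=\overline w-w-2(1-\lambda)t. \tag{24}$$
Moreover, $\Lambda(\alpha)-\alpha\overline w=\Lambda(-\beta)+\beta\overline w=F$. Both conditional expectations therefore equal $e^{I_{\mathbf u}(t)+F-2\gamma t}=e^{F-g_{\mathbf u}}=M$.

(c) We first compute the means. Differentiation gives
$$\partial_\alpha F=\lambda\big(\Lambda'(\alpha)-\overline w\big),\qquad\partial_\beta F=(1-\lambda)\big(\overline w-\Lambda'(-\beta)\big),$$
as well as $\partial_\alpha\gamma=\lambda^2$ and $\partial_\beta\gamma=(1-\lambda)^2$. The derivatives of $F$ are bounded by $V_1(\alpha+\beta)$, so we may differentiate $g_{\mathbf u}=\ln E[e^F]$ under the expectation. At a maximizer of (3), this gives
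$$E\big[M(\Lambda'(\alpha)-\overline w)\big]=2\lambda t,\qquad E\big[M(\overline w-\Lambda'(-\beta))\big]=2(1-\lambda)t.$$
Write $\theta=\alpha$ for $Q^+$ and $\theta=-\beta$ for $Q^-$. Since $E_{Q^\pm}[w|\mathbf r]=\Lambda'(\theta)$, (24) shows that $E_{Q^\pm}[\pm\Delta]=t$.

The density $Z^\pm$ factors over $j$, so the coordinates remain independent under $Q^\pm$. The variable $r_j$ has density $\widetilde p_j\propto pe^{f_j}$. Given $r_j$, the coefficient and its label have the posterior law at $r_j+\theta u_j$.

Write $h(r)=\eta(r)-\kappa r$. Up to a deterministic constant, $\Delta$ equals $\sum_ju_j\zeta_j$, where
$$\zeta_j=x_j-\kappa(r_j+\theta u_j)-\frac1{\alpha+\beta}\int_{-\beta}^{\alpha}h(r_j+\xi u_j)\,d\xi.$$
By (7) and (8), $E_{Q^\pm}[e^{s\zeta_j}]\le e^{\kappa s^2/2+2B|s|}$ for all $s$. In particular, the means of the $\zeta_j$ are bounded. After centering, their moment generating functions are at most $e^{Cs^2}$. This follows directly for $|s|\ge1$, and from Taylor's formula for $|s|\le1$. Independence and $\sum_ju_j^2=1$ now prove (c).

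(d) By (7) and $\lambda\alpha=(1-\lambda)\beta$,
$$\big|(\ln\widetilde p_j)'(r)+(1-\kappa)r\big|\le B.$$
Thus $\widetilde p_j(r)/\widetilde p_j(0)$ lies between the two functions $e^{-(1-\kappa)r^2/2\pm B|r|}$. Since $\kappa<1$ for the source (1), we get $E_{Q^\pm}[r_j^2]\le C$.

Let $\chi_j$ be the indicator that $\sigma_{k_j}=\sigma_m$. Under $Q^\pm$, these indicators are independent, with means $E_{Q^\pm}[\pi(r_j+\theta u_j)]\ge\pi_0$. The inequality $(\theta u_j)^2\le2(r_j+\theta u_j)^2+2r_j^2$ and Lemma 1(b) give
$$(\theta u_j)^2\operatorname{Var}_{Q^\pm}(\chi_j)\le(\theta u_j)^2E_{Q^\pm}[1-\pi(r_j+\theta u_j)]\le C.$$
Hence $\sum_ju_j^2\chi_j$ has mean at least $\pi_0$ and variance at most $C/\theta^2\le C/t^2$. Since $\sum_ju_j^2\kappa_{k_j}\ge\kappa\sum_ju_j^2\chi_j$, Chebyshev's inequality proves (d). ∎

## IV. Conclusion

We determined the minimum mean $\ell_\infty$-norm error of a Gaussian mixture signal in an arbitrary orthonormal basis, up to a vanishing additive term. The estimator that attains it averages the conditional mean over a window whose length, seen from coefficient $j$, is of order $|u_{ij}|\sqrt{\ln N}$. Long windows give the slope of the Wiener filter of [1], and short windows give the conditional mean. For non-Gaussian symmetric sources and Hadamard blocks of length proportional to $\ln N$, neither of these two estimators is asymptotically optimal.

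Our constants depend on the source and have not been optimized, so the bounds may say little at moderate $N$. Redundant dictionaries, and coefficient laws that vary with scale, remain to be treated.
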